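\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\rob}{\mathrel{\triangleright}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Three-dimensional Stable Matching:\\ Which Preferences Guarantee Existence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Knuth asked whether stable matching can be generalized to three groups of agents. The question has been studied one class of preferences at a time. We consider at once all classes that are closed under renaming, deleting and duplicating potential partners, and in which no agent is indifferent to replacing both partners. For strict preferences we give a complete answer: stable matchings are guaranteed in exactly two situations, each solved by two runs of the Gale--Shapley algorithm. With ties, a new situation appears. If two groups care only about the third, and the preferences of the third avoid a single $2\times2$ pattern, then a stable matching always exists, although finding one is PPAD-hard. We show that this completes the classification with ties, except for one mixed configuration. If only agents from three different triples may block, as is automatic for cyclic preferences, then our classification has no exception.
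\end{abstract}

\section{Introduction}

Gale and Shapley~\cite{GS} proved that two groups of agents who rank each other can always be matched in a stable way. With three groups this fails for unrestricted preferences~\cite{Alkan}. Hence, to generalize their theorem, one has to decide how an agent may compare two pairs of partners. In this paper, we ask which decisions work.

An \emph{instance} consists of three disjoint groups $A$, $B$ and $C$ with $|A|=|B|=|C|=n$. Each $a\in A$ has a complete and transitive preference $\succsim_a$ on the grid $B\times C$, and similarly for the agents in $B$ and $C$. Two cells of a grid are \emph{disjoint} if they differ in both coordinates. Throughout, an \emph{order} is a complete and transitive relation on a finite nonempty grid in which \emph{disjoint cells are never tied}. An order is \emph{strict} if it has no ties at all.

A \emph{matching} is a partition of the agents into $n$ triples from $A\times B\times C$, called \emph{families}. A triple is \emph{blocking} if each of its members strictly prefers it to their own family. A matching is \emph{stable} if it has no blocking triple. We call it \emph{semistable} if no blocking triple has its members in three different families.

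A \emph{domain} is a nonempty class $\D$ of orders with the following two properties.
\begin{enumerate}[(D1)]
\item $\D$ is closed under renaming rows, renaming columns, and restricting to a subgrid.
\item Every row $x$ of an order in $\D$ can be duplicated. That is, the order extends to an order in $\D$ with one more row $x'$, such that deleting $x$ and renaming $x'$ to $x$ gives back the original order. The same holds for columns.
\end{enumerate}
Note that (D2) does not say how the twins $x$ and $x'$ compare with each other. A \emph{model} specifies one domain for each group, and in an instance of the model every agent has an arbitrary order from the domain of its group. The model \emph{guarantees} stable (semistable) matchings if all its instances, of all sizes, admit one.

Examples of domains are all strict orders, lexicographic orders, strict orders given by additive utilities, and the weakest link and strongest link rules of~\cite{ESS}. Another example consists of the orders that strictly rank one coordinate and ignore the other. It gives the model of \emph{cyclic preferences} (c3DSM), where $A$ ranks $B$, $B$ ranks $C$ and $C$ ranks $A$. In (c3DSM), stable and semistable matchings coincide. Conditions that tie the preferences of different agents together, such as master lists, are not models in our sense.

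\subsection{Previous Work}

The generalization to three groups is Problem~11 in the book of Knuth~\cite{Knuth}. Alkan~\cite{Alkan} gave an instance with no stable matching, and Ng and Hirschberg~\cite{NH} showed that deciding existence is $\mathcal{NP}$-complete. Huang~\cite{Huang} extended this to preferences that are consistent with rankings of the individual partners. On the positive side, Danilov~\cite{Danilov} proved existence when two groups care primarily about each other; see~\cite{Lahiri} for further sufficient conditions. Boros, Gurvich, Jaslar and Krasner~\cite{Boros} showed that existence fails when the primary interests form a cycle. Eriksson, Sj\"ostrand and Strimling~\cite{ESS} posed the existence problem for a general preference rule, examined three rules, and refuted the weakest link rule.

Cyclic preferences were for a long time the main candidate for a positive answer. Existence was proved for $n\leq3$ in~\cite{Boros}, for $n=4$ in~\cite{ESS}, and for $n=5$ by Pashkovich and Poirrier~\cite{PP}, whose paper is our starting point. Lam and Plaxton~\cite{LP} then found a counterexample. Its size was reduced to $20$ by Lerner~\cite{Lerner} and, with a computer, to $7$ by Atashbar~\cite{Atashbar}.

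Necessary conditions on preference domains are a familiar topic in two-sided many-to-one matching~\cite{HK}, where the possibility of enlarging the population has also been exploited~\cite{Attributes}. We are not aware of an earlier classification for three groups.

\subsection{Our Results}

An order on $B\times C$ \emph{ranks $B$ consistently} if there is a strict ranking $>$ of $B$ such that $b>b'$ implies $(b,c)\succsim(b',c)$ for all $c$. It \emph{puts $B$ first} if there is a strict ranking such that $b>b'$ implies $(b,c)\succ(b',c')$ for all $c,c'$. It \emph{cares only about $B$} if it puts $B$ first and ties any two pairs with the same member of $B$. We say that a group has one of these properties if every order in its domain does.

Our first theorem settles Knuth's question for models with strict preferences.

\begin{theorem}\label{thm:strict}
A model in which all orders are strict guarantees stable matchings if and only if, after renaming the groups, one of the following holds.
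\begin{enumerate}[(i)]
\item $A$ puts $B$ first and $B$ puts $A$ first.
\item $B$ and $C$ put $A$ first, and $A$ ranks $B$ consistently.
\end{enumerate}
\end{theorem}

In both cases, two runs of the Gale--Shapley algorithm find a stable matching. Case~(i) is Danilov's theorem. Case~(ii) is close to an observation of Lerner~\cite[Section~6]{Lerner} and to the one-directional complementarities of~\cite{ChaoHuang}. Our contribution is that there is no other case.

With ties, there is an existence theorem of a different kind. A \emph{cross} in an order on $B\times C$ consists of $b\neq b'$ and $c\neq c'$ such that each of $(b,c)$, $(b',c')$ is strictly preferred to each of $(b,c')$, $(b',c)$.

\begin{theorem}\label{thm:exist}
Suppose that the agents in $B$ and $C$ care only about $A$, and that no agent in $A$ has a cross. Then the instance admits a stable matching.
\end{theorem}

An order that ranks $B$ or $C$ consistently has no cross. So Theorem~\ref{thm:exist} applies, for example, when some agents in $A$ rank $B$ consistently and the others rank $C$ consistently. Already this case is out of reach of any polynomial number of Gale--Shapley runs, unless all of PPAD is solvable in polynomial time.

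\begin{theorem}\label{thm:hard}
Finding a stable matching in the setting of Theorem~\ref{thm:exist} is PPAD-hard, even if every agent in $A$ has a strict order that ranks $B$ or $C$ consistently.
\end{theorem}

The domain of $A$ \emph{has large crosses} if for every $t$ it contains an order with disjoint row sets $B_1,B_2$ and disjoint column sets $C_1,C_2$, all of size $t$, such that every cell of $(B_1\times C_1)\cup(B_2\times C_2)$ is strictly preferred to every cell of $(B_1\times C_2)\cup(B_2\times C_1)$. A model is a \emph{star} if two groups put the third first. A star is \emph{mixed} if exactly one of these two groups cares only about the third.

\begin{theorem}\label{thm:ties}
\leavevmode
\begin{enumerate}[(a)]
\item A model guarantees semistable matchings if and only if, after renaming the groups, it satisfies (i) or
\begin{itemize}
\item[(iii)] $B$ and $C$ put $A$ first, and the domain of $A$ does not have large crosses.
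\end{itemize}
\item A model that is not a mixed star guarantees stable matchings if and only if, after renaming the groups, it satisfies (i), (ii) or
\begin{itemize}
\item[(iv)] $B$ and $C$ care only about $A$, and the domain of $A$ does not have large crosses.
\end{itemize}
\end{enumerate}
\end{theorem}

In a model with strict orders no group cares only about another, so Theorem~\ref{thm:strict} is a special case of Theorem~\ref{thm:ties}(b).

\section{Our Approach}
\label{sect:robust}

To prove necessity, we have to build counterexamples from domains about which we know almost nothing. In this section we extract from a domain small patterns that can be imposed on whole blocks of partners. In Section~\ref{sect:cyclic} we use them to show that a model which guarantees semistable matchings satisfies (i) or is a star. Stars are treated in Section~\ref{sect:stars}, the existence results in Section~\ref{sect:exist}, and Theorem~\ref{thm:hard} in Section~\ref{sect:comp}.

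A relation $\rob$ on the cells of a grid $X\times Y$ is \emph{robust} for a domain $\D$ if, for all maps $f\colon X'\to X$ and $g\colon Y'\to Y$ from finite nonempty sets, $\D$ contains an order on $X'\times Y'$ such that
\[
(f(x),g(y))\rob(f(x'),g(y'))\quad\Longrightarrow\quad (x,y)\succ(x',y').
\]
If all fibres of $f$ and $g$ have size $t$, we call such an order a \emph{$t$-witness}, and we call the preimages of a cell its \emph{copies}. By (D1), a relation is robust as soon as it has $t$-witnesses for arbitrarily large $t$. By composing maps, we see that robustness is preserved when rows or columns are repeated or deleted. A \emph{robust order} is an order whose strict part is robust. It need not belong to $\D$.

\begin{lemma}\label{lem:robust}
Let $\D$ be a domain.
\begin{enumerate}[(a)]
\item For every order in $\D$, the relation ``$p\succ q$ and $p,q$ are disjoint'' is robust.
\item Every robust relation is contained in the strict part of a robust order.
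\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply (D2) until every row and every column has $t$ copies. By induction on the number of duplications, every choice of one copy of each row and each column induces the original order. Any copies of two disjoint cells lie in a common such choice, so we have a $t$-witness.

(b) We use the following form of Ramsey's theorem~\cite{GRS}: for all $d$ and $s$, if $t$ is large, then every $2$-colouring of $\{1,\ldots,t\}^d$ is constant on a product of $d$ sets of size $s$. Let $\rob$ be a maximal robust relation containing the given one. It is asymmetric, since it has a witness.

Let $p\rob q$, and let $r$ be a third cell. In a $t$-witness, each copy of $r$ is strictly above all copies of $q$ or strictly below all copies of $p$. Colour each copy of $r$ by an alternative that holds for it, and apply Ramsey's theorem with $d=2$. Shrinking all fibres to size $s$, we obtain an $s$-witness in which one alternative holds for all copies of $r$. The same alternative occurs for arbitrarily large $s$, so by maximality $r\rob q$ or $p\rob r$. Hence $\rob$ is the strict part of a complete and transitive relation.

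Finally, let $p$ and $q$ be disjoint. A copy of $p$ is never tied with a copy of $q$. Colour each pair of such copies by the outcome of their comparison. The same argument with $d=4$ gives $p\rob q$ or $q\rob p$.
\end{proof}

The next lemma shows that a single failure to put one partner first lets an agent screen the other partner, much as an agent in (c3DSM) does.

\begin{lemma}\label{lem:filter}
Suppose that some order in $\D$ does not put the columns first. Let $X\times Y$ be a grid, let $G,F\subseteq X$ be disjoint, and let $S\subseteq Y$. Then $\D$ contains an order on $X\times Y$ such that
\begin{enumerate}[(P1)]
\item $(x,y)\succ(x',y')$ whenever $x\in G$, $y\notin S$ and $x'\notin G$;
\item $(x,y)\succ(x',y')$ whenever $x\in F$, $y\in S$, $x'\notin G\cup F$ and $y'\notin S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{sandwich} is a chain $(x_1,y)\succ(x_2,y')\succ(x_3,y)$ with three distinct rows and two distinct columns. We first show that some order in $\D$ has a sandwich.

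Suppose not. Take any order in $\D$, extend it by (D2) to at least three rows, and fix columns $y\neq y'$. For $x\neq x'$, the comparison of $(x,y)$ with $(x',y')$ is strict. Since there is no sandwich, its outcome does not change if we replace one of $x,x'$ by a third row. Such replacements connect all ordered pairs of distinct rows. So we may assume that $(x,y)\succ(x',y')$ for all $x\neq x'$. If $(x,y')\succsim(x,y)$ for some $x$, then we add a twin $\tilde x$ of $x$. The previous argument applies to the extended order and gives
\[
(x,y')\succsim(x,y)\succ(\tilde x,y')\succsim(\tilde x,y)\succ(x,y'),
\]
which is impossible. Thus, of any two columns, one lies entirely above the other. So every order in $\D$ puts the columns first, a contradiction.

Now take an order with a sandwich, and choose in it a sandwich whose top cell is as good as possible. Then $(x_1,y)\succ(x_3,y')$, since otherwise $(x_3,y')\succ(x_1,y)\succ(x_2,y')$ is a sandwich with a better top cell. Apply Lemma~\ref{lem:robust}(a), repeat the row $x_3$, and apply Lemma~\ref{lem:robust}(b). We obtain a robust order on $\{1,2,3,4\}\times\{y,y'\}$ with
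\[
(1,y)\rob(2,y')\rob(i,y)\quad\text{and}\quad(1,y)\rob(i,y')\qquad\text{for } i=3,4.
\]
If the two cells of row $3$ are tied and so are the two cells of row $4$, then one of these rows lies entirely above the other, because $(3,y)$ and $(4,y')$ are not tied. So, exchanging $3$ and $4$ if necessary, we are in one of the three cases below. We map $X$ and $Y$ to rows and columns as shown.
\[
\begin{array}{l|ccc|cc}
\text{case} & G & F & X\setminus(G\cup F) & S & Y\setminus S\\ \hline
(3,y')\rob(3,y) & 1&3&3& y' & y\\
(3,y)\rob(3,y') & 2&3&3& y & y'\\
\text{row $3$ lies above row $4$} & 1&3&4& y' & y
\end{array}
\]
In each case, robustness gives an order satisfying (P1) and (P2).
\end{proof}

\section{Reduction to Stars}
\label{sect:cyclic}

Arrange the three groups in a cycle, in either direction, so that every group has a \emph{next} and a \emph{previous} group. The construction below combines two known ideas. One is an odd cycle of competing coalitions, as in the roommates example of~\cite{GS}. The other is the use of auxiliary admirers to simulate unacceptable partners, due to Lam and Plaxton~\cite{LP}. The point here is that (P1) and (P2) are enough to carry them out.

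\begin{lemma}\label{lem:cyclic}
If no group puts the previous group first, then the model has an instance with no semistable matching.
\end{lemma}
\begin{proof}
Take agents $x_0,\ldots,x_4$ in the groups $A,B,A,B,C$, respectively, with indices modulo $5$. Add agents $p_0,\ldots,p_4$ such that each $T_i=\{x_i,x_{i+1},p_i\}$ has one member in every group. We call these ten agents \emph{main}. For a main agent $v$, let $G_v$ be the set of agents in the next group who lie in some $T_i$ together with $v$.

To \emph{guard} an agent $v$, we create a set $F_v$ of two new agents in the next group and one new agent $s_v$ in the previous group. We set
\[
S_v=\{s_v\},\qquad G_{s_v}=\{v\},\qquad G_y=\{s_v\}\quad\text{for } y\in F_v.
\]
We guard every main agent, and then every member of $F_v$ for every main agent $v$. For all unguarded agents we set $F_v=S_v=\emptyset$.

Each agent $v$ receives the order of Lemma~\ref{lem:filter} for $G_v,F_v,S_v$, where the rows are the next group and the columns are the previous group. The groups are brought to equal size by further agents with arbitrary orders from their domains. The two pairs offered to $x_i$ by $T_i$ and $T_{i-1}$ are disjoint, so they are not tied. Exchanging the names of their rows and of their columns preserves (P1) and (P2). We can thus assume that $x_i$ prefers $T_i$ to $T_{i-1}$.

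Suppose that $M$ is semistable. Write $v^+$ and $v^-$ for the partners of $v$ in the next and the previous group. We claim that
\begin{equation}\label{eq:guard}
v^+\in G_v\cup F_v\quad\text{or}\quad v^-=s_v\qquad\text{for every guarded agent } v.
\end{equation}
Indeed, otherwise choose $y\in F_v$ with $y^+\neq s_v$. The agents $v,y,s_v$ lie in three different families. They form a blocking triple, by (P2) for $v$ and by (P1) for $y$ and $s_v$.

Next, we claim that
\begin{equation}\label{eq:closed}
\text{if $v$ is main and $v^+\in G_v$, then the family of $v$ is some $T_i$.}
\end{equation}
Let $w=v^+$ and $z=w^+$. The agent $w$ is main and $w^-=v\neq s_w$. By~\eqref{eq:guard} we have $z\in G_w\cup F_w$, and so $z$ is guarded. Since $z^-=w\neq s_z$, applying~\eqref{eq:guard} to $z$ gives $v\in G_z\cup F_z$. If $z\in F_w$, then this set contains no main agent. Hence $z\in G_w$ and $v\in G_z$. So any two of $v,w,z$ lie in a common $T_i$. The graph formed by the five triangles $T_i$ contains no other triangle, which proves~\eqref{eq:closed}.

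No two consecutive triples $T_i$ belong to $M$. Since $5$ is odd, there is an $i$ with $T_i,T_{i+1}\notin M$. By~\eqref{eq:closed} and (P1), the agents $p_i$ and $x_{i+1}$ prefer $T_i$ to their families. So does $x_i$, either for the same reason or because its family is $T_{i-1}$. Moreover, by~\eqref{eq:closed}, no $v\in T_i$ has $v^+\in T_i$, so the members of $T_i$ lie in three different families. This contradicts semistability.
\end{proof}

\begin{lemma}\label{lem:star}
A model that guarantees semistable matchings satisfies (i), after renaming the groups, or is a star.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cyclic} to both directions of the cycle $A,B,C$. Some group puts its next group first, say $A$ puts $B$ first. Also, some group puts its previous group first. This group is not $A$, since an order on a $2\times2$ grid cannot put both coordinates first. So either $B$ puts $A$ first, or $C$ puts $B$ first.
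\end{proof}

\section{Counterexamples for Stars}
\label{sect:stars}

In this section, $B$ and $C$ put $A$ first. By (D1) and (D2), we can give each agent in $B\cup C$ any ranking of $A$ that we like.

\begin{lemma}\label{lem:two}
Suppose that neither $B$ nor $C$ cares only about $A$, and that $A$ ranks neither $B$ nor $C$ consistently. Then the model has an instance with $n=2$ and no stable matching.
\end{lemma}
\begin{proof}
Take an order in the domain of $A$ that does not rank $B$ consistently. Write $b\to b'$ if $(b,c)\succ(b',c)$ for some $c$. This relation has a cycle, and a shortest cycle has length two. Indeed, let $b\to b'\to b''$ be part of a longer cycle, with $(b,c)\succ(b',c)$. Then $(b,c)\succ(b'',c)$ or $(b'',c)\succ(b',c)$, and both possibilities give a shorter cycle. The same argument applies to $C$.

So, for $A=\{a,a'\}$, $B=\{b_0,b_1\}$ and $C=\{c_0,c_1\}$, we can choose orders such that
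\[
(b_i,c_i)\succ_a(b_{1-i},c_i)\quad\text{and}\quad(b_i,c_{1-i})\succ_{a'}(b_i,c_i)\qquad\text{for } i=0,1.
\]
Some order in the domain of $B$ strictly compares two pairs with the same member of $A$. Restrict it to these two pairs and duplicate that member of $A$. After renaming, we can let $b_i$ rank $a$ above $a'$ and prefer $(a',c_{1-i})$ to $(a',c_i)$. Similarly, we let $c_i$ rank $a'$ above $a$ and prefer $(a,b_i)$ to $(a,b_{1-i})$.

Every matching contains, for some $i$, the family $(a',b_i,c_i)$ or the family $(a,b_{1-i},c_i)$. In the first case $(a',b_i,c_{1-i})$ is blocking. In the second case $(a,b_i,c_i)$ is blocking.
\end{proof}

\begin{lemma}\label{lem:cross}
If the domain of $A$ has large crosses, then the model has an instance with $n=10$ and no semistable matching.
\end{lemma}
\begin{proof}
We write $ij$ for the cell $(i,j)$. By assumption, the relation that places $11$ and $22$ above $12$ and $21$ is robust. By Lemma~\ref{lem:robust}(b) and symmetry, we may add $11\rob22$ to it. Repeat row $2$ as row $3$ and column $2$ as column $3$, and apply Lemma~\ref{lem:robust}(b) again. The cells $22$ and $33$ are not tied, so two cells of $\{2,3\}\times\{2,3\}$ in a common row or column are not tied. Exchanging the roles of $B$ and $C$ if necessary, we may assume that they are in a common column. After renumbering and deleting a column, we have a robust relation on $\{1,2,3\}\times\{1,2\}$ with
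\[
11\rob22\rob32\rob 12,\,21,\,31.
\]

Let $B$ consist of an agent $b^*$ and three sets $P,B_1,B_2$ of size three. Let $C$ consist of an agent $c^*$, two sets $C_1,C_2$ of size three, and three further agents. Only two agents $a_1,a_2\in A$ matter. The agents in $B_i\cup C_i$ rank $a_i$ first, and the agents in $P$ rank $a_1$ first. The ranking of $b^*$ starts with $a_1,a_2$, and the ranking of $c^*$ starts with $a_2,a_1$.

The orders of $a_1$ and $a_2$ come from the robust relation. For $a_1$, we map $P$ to row $1$, $b^*$ to row $2$, and the rest of $B$ to row $3$. For $a_2$, we map $b^*$ to row $1$ and the rest of $B$ to row $3$. For both, we map $c^*$ to column $1$ and the rest of $C$ to column $2$.

Consider a semistable matching. Each of $P,B_i,C_i$ has a member outside any two given families, so all triples below can be chosen from three different families. The partners of $a_i$ are not in the cell $12$, $21$ or $31$, since otherwise $a_i$ blocks with members of $B_i$ and $C_i$. In particular, the family of $a_2$ contains both of $b^*,c^*$ or neither.

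If it contains both, then the partners of $a_1$ are in the cell $32$, and $a_1$ blocks with $b^*$ and a member of $C_1$. So it contains neither. Then $c^*$ is in the family of $a_1$, since otherwise $a_1$ blocks with $c^*$ and a member of $P$. Hence the partners of $a_1$ are in the cell $11$, and $b^*$ is with neither $a_1$ nor $a_2$. Now $(a_2,b^*,c^*)$ is blocking, a contradiction.
\end{proof}

\section{Existence}
\label{sect:exist}

We start with the two cases solved by the Gale--Shapley algorithm, including Danilov's argument for completeness.

\begin{lemma}\label{lem:gs}
A model that satisfies (i) or (ii) guarantees stable matchings.
\end{lemma}
\begin{proof}
In both cases, the agents in $A$ and $B$ have rankings of each other. Let $\mu\colon A\to B$ be a stable marriage for these rankings. Let each $a\in A$ rank $C$ by comparing the pairs $(\mu(a),c)$, and let each $c\in C$ rank $A$ by comparing the pairs $(a,\mu(a))$, with ties broken arbitrarily. Let $\pi\colon A\to C$ be a stable marriage for these rankings. Suppose that $(a,b,c)$ blocks the matching with families $(a,\mu(a),\pi(a))$.

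The stability of $\pi$ gives $b\neq\mu(a)$. As $B$ puts $A$ first, $b$ ranks $a$ above its partner. So $a$ ranks $\mu(a)$ above $b$. In case (i), this already contradicts blocking. In case (ii), either $c=\pi(a)$ or $c$ ranks $a$ above its partner. By consistency and the stability of $\pi$, we get
\[
(\mu(a),\pi(a))\succsim_a(\mu(a),c)\succsim_a(b,c),
\]
again a contradiction.
\end{proof}

For Theorem~\ref{thm:exist}, we treat cutoffs in the rankings as prices, as in~\cite{AL}, and we round a fixed point by Birkhoff's theorem, as in~\cite{Gale}. The difficulty is that a fractional three-dimensional matching cannot be rounded in general. We therefore construct demands whose supports are \emph{products}, so that $B$ and $C$ can be rounded independently. The absence of crosses allows us to do this continuously.

Let $\Delta(X)$ be the simplex of probability vectors on $X$. For $K\subseteq B\times C$, let
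\[
\|K\|=\{(\beta,\gamma)\in\Delta(B)\times\Delta(C)\;:\;\operatorname{supp}\beta\times\operatorname{supp}\gamma\subseteq K\}.
\]

\begin{lemma}\label{lem:contract}
Let $\succsim$ have no cross, let $R\subseteq B\times C$ be a subgrid, and let $K$ be the set of cells of $R$ that are at least as good as a given cell of $R$. Then $\|K\|$ is contractible.
\end{lemma}
\begin{proof}
The sets $K_b=\{c:(b,c)\in K\}$ are nested, since $c\in K_b\setminus K_{b'}$ and $c'\in K_{b'}\setminus K_b$ would give a cross. Let $K_{b^*}$ be the largest of them. Move $\beta$ along a straight line to the unit vector of $b^*$, keeping $\gamma$ fixed. This homotopy stays in $\|K\|$, and it retracts $\|K\|$ onto a copy of the nonempty simplex $\Delta(K_{b^*})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For $v\in B\cup C$, let $r_v\colon A\to\{1,\ldots,n\}$ be the ranking of $v$, where larger is better. For a price vector $p\in\Omega=[0,n]^{B\cup C}$, define
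\[
z_{ab}(p)=r_b(a)-p_b+\min_{b'\in B}p_{b'},\qquad
z_{ac}(p)=r_c(a)-p_c+\min_{c'\in C}p_{c'}.
\]
Triangulate $\Omega$ so finely that every $z_{av}$ varies by less than $1/2$ on each simplex.

Fix $a\in A$. For a vertex $u$ of the triangulation, let $B(u)$ and $C(u)$ be the sets of agents $v$ in $B$ and in $C$ with $z_{av}(u)\geq1/2$. They are nonempty, since they contain the cheapest agents of the two groups. Let $f(u)$ be a best cell of $B(u)\times C(u)$ for $a$. For a simplex $\sigma$, let $K(\sigma)$ consist of the cells of
\[
\Bigl(\bigcup_u B(u)\Bigr)\times\Bigl(\bigcup_u C(u)\Bigr)
\]
that are at least as good as the worst $f(u)$, where $u$ ranges over the vertices of $\sigma$. If $\tau$ is a face of $\sigma$, then $K(\tau)\subseteq K(\sigma)$. By Lemma~\ref{lem:contract}, each $\|K(\sigma)\|$ is contractible, so every continuous map from the boundary of $\sigma$ to $\|K(\sigma)\|$ extends to $\sigma$. By induction on the dimension of the simplices, we obtain a continuous map
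\[
(\beta_a,\gamma_a)\colon\Omega\to\Delta(B)\times\Delta(C)
\]
that sends every simplex $\sigma$ into $\|K(\sigma)\|$.

Let $p\in\Omega$, $b\in\operatorname{supp}\beta_a(p)$ and $c\in\operatorname{supp}\gamma_a(p)$. Then
\begin{gather}
z_{ab}(p)>0\quad\text{and}\quad z_{ac}(p)>0,\label{eq:afford}\\
(b,c)\succsim_a(b',c')\quad\text{whenever } z_{ab'}(p)\geq1\text{ and }z_{ac'}(p)\geq1.\label{eq:best}
\end{gather}
Indeed, let $\sigma$ contain $p$. Each of $z_{ab}$ and $z_{ac}$ is at least $1/2$ at some vertex of $\sigma$, which gives~\eqref{eq:afford}. A cell $(b',c')$ as in~\eqref{eq:best} lies in $B(u)\times C(u)$ for every vertex $u$ of $\sigma$, so it is no better than the worst $f(u)$.

Let $d(p)=\sum_{a\in A}(\beta_a(p),\gamma_a(p))\in\mathbb{R}^{B\cup C}$ be the total demand. By Brouwer's theorem, there is $p\in\Omega$ such that
\[
p_v=\min\{n,\max\{0,p_v+d_v(p)-1\}\}\qquad\text{for all } v\in B\cup C.
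\]
We claim that all demands at $p$ equal $1$. The demands in $B$ sum to $n$. If they are not all $1$, then $d_b(p)>1>d_{b'}(p)$ for some $b,b'\in B$, which forces $p_b=n$ and $p_{b'}=0$. Then $z_{ab}(p)\leq0$ for all $a$, and~\eqref{eq:afford} gives $d_b(p)=0$, a contradiction. The same argument applies to $C$.

Thus the vectors $\beta_a(p)$ form a doubly stochastic matrix, and so do the vectors $\gamma_a(p)$. By Birkhoff's theorem, there are bijections $\mu\colon A\to B$ and $\pi\colon A\to C$ with $\mu(a)\in\operatorname{supp}\beta_a(p)$ and $\pi(a)\in\operatorname{supp}\gamma_a(p)$ for all $a$. Consider the matching with families $(a,\mu(a),\pi(a))$. If $v\in B\cup C$ prefers $a$ to its partner $a'$, then $z_{av}(p)\geq z_{a'v}(p)+1>1$ by~\eqref{eq:afford}. So, by~\eqref{eq:best}, there is no blocking triple.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
Conditions (i) and (ii) are sufficient by Lemma~\ref{lem:gs}. Suppose that (iii) holds, and take an instance. By Lemma~\ref{lem:robust}, for each $a\in A$ there is a robust order that agrees with $\succsim_a$ on any two disjoint cells. This order has no cross, since otherwise the domain of $A$ would have large crosses. Apply Theorem~\ref{thm:exist} to these orders and to the rankings of $A$ held by the agents in $B\cup C$.

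In the original instance, the resulting matching has no blocking triple $(a,b,c)$ with both $b$ and $c$ outside the family of $a$, because such a triple would also block in the modified instance. So the matching is semistable. Under (iv), every blocking triple is of this kind, so the matching is stable.

Necessity in (a) follows from Lemmas~\ref{lem:star} and~\ref{lem:cross}. For (b), take a model that guarantees stable matchings and is not a mixed star. By (a), it satisfies (i) or (iii). In the latter case, either both $B$ and $C$ care only about $A$, which is (iv), or neither does. If neither does, then by Lemma~\ref{lem:two} the group $A$ ranks $B$ consistently or ranks $C$ consistently, which is (ii) up to renaming.
\end{proof}

\section{Computation}
\label{sect:comp}

We prove Theorem~\ref{thm:hard} by a reduction from \textsc{Pure-Circuit}, which is PPAD-complete~\cite[Theorem~2.1]{DFHM}. In this problem, we are given a set of nodes and a set of gates, such that every node is the output of exactly one gate. We have to assign a value from $\{0,1,\bot\}$ to each node so that the following conditions hold.
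\begin{itemize}
\item A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then the output is $1$. If some input is $1$, then the output is $0$.
\item A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal the input.
\end{itemize}

We first show that stable matchings can evaluate truncated linear functions. A \emph{network} is a directed multigraph in which every node $h$ has a label $B$ or $C$ and a positive integer $k_h$. Every arc joins nodes with different labels and is either positive or negative. Write $[x]=\min\{100,\max\{0,x\}\}$.

\begin{lemma}\label{lem:network}
Given a network with the numbers $k_h$ in unary, we can construct in polynomial time an instance as in Theorem~\ref{thm:hard} with the following property. From any stable matching we can read off integers $j_h\in\{0,\ldots,100\}$ such that, for every node $h$,
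\[
[k_h-t_h-\delta_h]\leq j_h\leq[k_h-t_h+\delta_h].
\]
Here $\delta_h$ is the in-degree of $h$, and $t_h$ is the sum, over the arcs $(i,h)$, of $j_i$ for a negative arc and $100-j_i$ for a positive arc.
\end{lemma}
\begin{proof}
For each arc $e$, create a \emph{team} $A_e$ of $100$ agents in $A$. For each node $i$ with outgoing arcs $e_1,\ldots,e_m$, create \emph{pools} $P_i^0,\ldots,P_i^m$ in the group that labels $i$. The pool $P_i^0$ has size $k_i$, and the others have size $100$. All members of a pool have the same ranking of $A$. The ranking of $P_i^0$ starts with the teams of the arcs entering $i$, and for $l\geq1$ the ranking of $P_i^l$ starts with $A_{e_l}$. For $0\leq l<m$, the ranking of $P_i^l$ continues with $A_{e_{l+1}}$. The rest is arbitrary.

Let $a\in A_{e_l}$ with $e_l=(i,h)$. We describe the case where $i$ has label $B$; the other case is symmetric. Create two \emph{private} agents in $C$ who rank $a$ first. The agent $a$ compares pairs $(b,c)$ first by the \emph{tier} of $b$. The upper tier is $P_i^{l-1}$, the lower tier is $P_i^l$, and the bottom tier is the rest of $B$. The \emph{active} tier is the upper one if $e_l$ is negative, and the lower one if $e_l$ is positive. Within the active tier, $a$ prefers $c\in P_h^0$ to $c\notin P_h^0$. Within the other tiers, $a$ has the opposite preference. The remaining ties are broken by a fixed ranking of $B$, and then by a fixed ranking of $C$. This order is strict and ranks $B$ consistently. The groups are brought to equal size by further agents, with lexicographic orders in $A$ and arbitrary rankings in $B$ and $C$.

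Consider a stable matching. Let $q_h$ be the number of members of $P_h^0$ who are matched to teams of arcs entering $h$, and set $j_h=[k_h-q_h]$.

We claim that $j_i$ members of $A_{e_l}$ are matched in their upper tier, and the other $100-j_i$ in their lower tier. No agent in a tier above that of the partner of $a$ prefers $a$ to its own partner, since a private agent of $a$ would complete a blocking triple. The lower tier has size $100$ and ranks the team first, so no team member is matched in the bottom tier. Moreover, unless the whole team is matched in the upper tier, it takes every member of that tier who is not taken by a team ranked above it. There are $k_i-q_i$ such members for $l=1$, and by induction there are $j_i$ of them for $l>1$. This proves the claim. In particular, exactly $t_h$ members of the teams entering $h$ are matched in their active tiers.

Now consider the members of a team $A_{(i,h)}$ who are matched in one given tier. Call all of them \emph{mobile}, except the one whom this tier ranks last. The partner of that last member prefers every mobile member, so a mobile member can change its partner within the tier. Hence a mobile member in the inactive tier is not matched in $P_h^0$, as it would block using a private agent. Likewise, a mobile member in the active tier is matched in $P_h^0$, unless $q_h=k_h$. Each team has at most one non-mobile member in each tier, and therefore
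\[
\min\{k_h,t_h-\delta_h\}\leq q_h\leq t_h+\delta_h.
\]
This gives the stated bounds on $j_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For each node $v$ of the circuit, create a network node $v$ with label $B$ and $k_v=100$, a network node $v'$ with label $C$, and a positive arc from $v'$ to $v$. Lemma~\ref{lem:network} gives $|j_v-j_{v'}|\leq1$. Assign to $v$ the value $0$ if $j_v\leq10$, the value $1$ if $j_v\geq90$, and $\bot$ otherwise.

For a NOR gate, add two negative arcs from each of $u,v$ to $w'$, and set $k_{w'}=150$. Then $k_{w'}-t_{w'}=150-2j_u-2j_v$ and $\delta_{w'}=4$. So $j_{w'}=100$ if both inputs are $0$, and $j_{w'}=0$ if some input is $1$.

For a PURIFY gate, add three positive arcs from $u$ to each of $v',w'$, and set $k_{v'}=265$ and $k_{w'}=145$. Then
\[
k_{v'}-t_{v'}=3j_u-35,\qquad k_{w'}-t_{w'}=3j_u-155,\qquad\delta_{v'}=\delta_{w'}=3.
\]
So $j_{v'}=0$ for $j_u\leq10$ and $j_{v'}=100$ for $j_u\geq50$. Similarly, $j_{w'}=0$ for $j_u\leq50$ and $j_{w'}=100$ for $j_u\geq90$. Thus every stable matching yields an assignment that satisfies all gates.
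\end{proof}

\section{Discussion}

Lemma~\ref{lem:cyclic} shows that the failure of (c3DSM) does not depend on the details of that model. Existence fails as soon as, around the cycle, each group has one admissible order that does not put the previous group first. What remains is a pair of groups that put each other first, or a star. For strict preferences, this leaves nothing beyond repeated use of the Gale--Shapley algorithm. With ties, it also leaves Theorem~\ref{thm:exist}. The indifference of $B$ and $C$ is essential there: by Lemma~\ref{lem:two}, existence can fail for $n=2$ once their ties are broken.

We have not classified the mixed stars that guarantee stable, as opposed to semistable, matchings. For them, condition (ii) is sufficient and the absence of large crosses is necessary, and we do not know where the boundary lies. Our results also do not cover ties between disjoint pairs, or more than three groups. Finally, they concern existence for all sizes, and so they do not decide (c3DSM) for $n=6$, the one size left open by~\cite{PP} and~\cite{Atashbar}.

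\begin{thebibliography}{99}

\bibitem{Alkan} A.~Alkan. Nonexistence of stable threesome matchings. \emph{Mathematical Social Sciences} 16, 1988.

\bibitem{Atashbar} T.~Atashbar. An instance of size 7 with no weakly stable matching for three-sided matching with cyclic preferences. arXiv:2612.06382, 2026.

\bibitem{AL} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy} 124, 2016.

\bibitem{Boros} E.~Boros, V.~Gurvich, S.~Jaslar and D.~Krasner. Stable matchings in three-sided systems with cyclic preferences. \emph{Discrete Mathematics} 289, 2004.

\bibitem{Danilov} V.~I. Danilov. Existence of stable matchings in some three-sided systems. \emph{Mathematical Social Sciences} 46, 2003.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. \emph{FOCS}, 2022. arXiv:2209.15149.

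\bibitem{ESS} K.~Eriksson, J.~Sj\"ostrand and P.~Strimling. Three-dimensional stable matching with cyclic preferences. \emph{Mathematical Social Sciences} 52, 2006. We refer to the preprint version, Conjectures on three-dimensional stable matching, arXiv:math/0411028.

\bibitem{Gale} D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory} 13, 1984.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.

\bibitem{GRS} R.~L. Graham, B.~L. Rothschild and J.~H. Spencer. \emph{Ramsey Theory}, second edition. Wiley, 1990.

\bibitem{HK} J.~W. Hatfield and F.~Kojima. Matching with contracts: comment. \emph{American Economic Review} 98, 2008.

\bibitem{ChaoHuang} C.~Huang. Unidirectional substitutes and complements. arXiv:2108.12572, 2021.

\bibitem{Huang} C.-C. Huang. Two's company, three's a crowd: stable family and threesome roommates problems. \emph{ESA}, 2007.

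\bibitem{Knuth} D.~E. Knuth. \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Les Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{Lahiri} S.~Lahiri. Three-sided matchings and separable preferences. \emph{Contributions to Game Theory and Management} 2, 2009.

\bibitem{LP} C.-K. Lam and C.~G. Plaxton. On the existence of three-dimensional stable matchings with cyclic preferences. arXiv:1905.02844, 2019.

\bibitem{Lerner} E.~Yu. Lerner. Instances of small size with no weakly stable matching for three-sided problem with complete cyclic preferences. arXiv:2107.10102, 2021.

\bibitem{Attributes} Matching with attributes. Preprint, arXiv:2612.39028, 2026.

\bibitem{NH} C.~Ng and D.~S. Hirschberg. Three-dimensional stable matching problems. \emph{SIAM Journal on Discrete Mathematics} 4, 1991.

\bibitem{PP} K.~Pashkovich and L.~Poirrier. Three-dimensional stable matching with cyclic preferences. arXiv:1807.05638, 2018.

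\end{thebibliography}

\end{document}
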